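# THE LIMITS OF RESCALING IN THE SMOOTHED BOOTSTRAP: DENSITY ESTIMATION AND SELF-DECOMPOSABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rescaled smoothed bootstrap multiplies a resampled observation by a factor $c$ and adds noise drawn from a kernel. We study how small the integrated squared error of its density can be when the factor and the nonnegative kernel may depend on the sample size, the data and the true density $f$. Suppose that $f''$ and $xf'$ are square integrable and that $c\to1$. Then an error $o_p(n^{-4/5})$ is attainable if and only if $f$ is self-decomposable and is not an exact power near a finite endpoint of its support. When $f$ is not self-decomposable we find the best constant in front of $n^{-4/5}$. It equals the constant of Wang (1995) in his numerical normal mixture example, but can be smaller by an arbitrarily large factor. For gamma densities of shape $\alpha>5/2$, with $c$ in a fixed compact neighborhood of 1, the best rate is exactly $n^{-(4\alpha+2)/(4\alpha+5)}$. A rule that does not use $f$ attains this rate and the best constant in probability.

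*Key words and phrases:* Bootstrap, integrated squared error, kernel density estimation, Lévy measure, lower bound, nonnegative kernel, rescaling, self-decomposability.

## 1. Introduction

The smoothed bootstrap of Efron (1979) resamples from a kernel density estimate. Kernel noise inflates the variance, and Silverman and Young (1987) and Jones (1991) compensated by shrinking the data. Wang (1995) made the amount of shrinkage a free parameter and optimized it. In density estimation this lowers the constant in the usual $n^{-4/5}$ mean integrated squared error (MISE), and the constant vanishes only for a normal density; see his Theorem 4.1 and Corollary 4.1. These results keep the shape of the kernel fixed. We ask what rescaling can achieve without that restriction.

Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\phi$. A *kernel* will mean any square integrable probability density $K$. For $c>0$ put

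$$\hat f_{c,K}(x)=\frac1n\sum_{i=1}^nK(x-cX_i).\tag{1.1}$$

The bandwidth and the center of shrinkage are absorbed in $K$, so (1.1) includes all the estimators just mentioned. Write $\|\cdot\|$ for the $L^2$ norm, and for $0<a<1$ define

$$I_n(a)=\inf\|\hat f_{c,K}-f\|^2,\qquad M_n(a)=\inf E\|\hat f_{c,K}-f\|^2,$$

with both infima over $c\in[a,1/a]$ and all kernels. The first infimum is taken sample by sample. A lower bound for it therefore applies to every method of choosing $c$ and $K$. Clearly $EI_n(a)\le M_n(a)$.

Our regularity condition is essentially that of Wang:

$$f,\ f',\ f''\ \text{and}\ xf'\ \text{belong to }L^2,\tag{A}$$

with derivatives in the weak sense. Let $C_0=3/(5\sqrt5)$. If $f$ has mean $\mu$, Wang's optimum with the Epanechnikov kernel has leading term

$$\tfrac54C_0^{4/5}A_2^{1/5}n^{-4/5},\qquad A_2=\min_b\|f''+b\{(x-\mu)f\}'\|^2.\tag{1.2}$$

Without rescaling, the $n^{-4/5}$ barrier for nonnegative kernels goes back to Rosenblatt (1956). Devroye and Penrod (1984) gave $L^1$ lower bounds, and Devroye (1988) allowed the kernel to vary with $n$. Optimal signed kernels were studied by Watson and Leadbetter (1963). Hjort (1995) places variance correction in a large group of bias modifications for which, with a fixed kernel shape, the general rate is $n^{-4/5}$ and the Epanechnikov kernel is best. Faster nonnegative estimators exist outside the family (1.1); see Terrell and Scott (1980), Choi and Hall (1999) and Glad *et al.* (2003). We know of no earlier lower bound that covers both rescaling and arbitrary kernels.

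The answer is governed by a classical notion. Let $f_c(x)=c^{-1}f(x/c)$, and call $c\in(0,1)$ a *factor* of $f$ if $f=\rho*f_c$ for some probability measure $\rho$. The density is *self-decomposable*, or in Lévy's class $L$, if every $c\in(0,1)$ is a factor. If $\rho$ happens to be a kernel, then (1.1) can be made exactly unbiased. In general $\rho$ may have an atom, or may not exist, and the problem is to find the cost of each obstruction.

Section 2 deals with dependence on the data and constructs a selection rule. Section 3 gives the exact constant for densities that satisfy (A) and are not self-decomposable. Section 4 gives rates for self-decomposable densities when $\rho$ has an atom. Section 5 characterizes the densities satisfying (A) for which the barrier can be broken with $c\to1$.

Throughout, $\phi_g$ is the Fourier transform of a function or measure $g$, and $\delta_x$ is a unit mass at $x$. The letter $C$ denotes positive constants that may depend on $f$, $a$ and other fixed quantities. We write $Y_n\asymp_p y_n$ if both $Y_n/y_n$ and $y_n/Y_n$ are $O_p(1)$.

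## 2. Data-dependent rescaling and kernels

Let $\hat\phi$ be the empirical characteristic function and $W_n(t)=n|\hat\phi(t)-\phi(t)|^2$. Define

$$B=\|K*f_c-f\|^2,\qquad V=\|\hat f_{c,K}-K*f_c\|^2=\frac1{2\pi nc}\int|\phi_K(t/c)|^2W_n(t)\,dt.$$

For nonrandom $c$ and $K$,

$$\mathrm{MISE}=B+n^{-1}\|K\|^2-n^{-1}\|K*f_c\|^2.\tag{2.1}$$

Remainders will be measured by

$$w_n=\inf_{T\ge1}\Big\{\frac Tn+\int_{|t|>T}|\phi(t)|^2dt\Big\}.$$

If $f''\in L^2$, taking $T=\varepsilon n^{1/5}$ with $\varepsilon$ arbitrary shows that $w_n=o(n^{-4/5})$.

**LEMMA 2.1.** *Let $f\in L^2$ and $0<a<1$.*

(i) *Uniformly over $c\in[a,1/a]$ and all kernels, $\|\hat f_{c,K}-f\|=(B+V)^{1/2}+O_p(w_n^{1/2})$.*

(ii) *For every set $F$ of finite positive measure $|F|$,*

$$E\Big(\frac1{|F|}\int_FW_n-1\Big)^2\le C\Big(\frac1{|F|}+\frac1n\Big).$$

PROOF. Let $T$ attain $w_n$, and let $\Pi$ be the projection on the frequencies $|t|\le T/a$. Put $u=K*f_c-f$ and $v=\hat f_{c,K}-K*f_c$. Since $|\phi_K|\le1$,

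$$\|u-\Pi u\|^2\le C\int_{|t|>T}|\phi|^2,\qquad\|\Pi v\|^2\le\frac Cn\int_{|t|\le T/a^2}W_n.$$

Both bounds are free of $(c,K)$, and they are $O_p(w_n)$ because $EW_n=1-|\phi|^2$. Each of $\|u+v\|$ and $(\|u\|^2+\|v\|^2)^{1/2}$ differs from $(\|\Pi u\|^2+\|v-\Pi v\|^2)^{1/2}$ by at most $\|u-\Pi u\|+\|\Pi v\|$. This proves (i).

Expanding the fourth moments gives

$$\operatorname{cov}\{W_n(s),W_n(t)\}\le2|\phi(s+t)|^2+2|\phi(s-t)|^2+4|\phi(s)|^2+16/n.$$

Integrating over $F\times F$, and using $\phi\in L^2$ and the formula for $EW_n$, proves (ii). □

The next theorem combines two known devices: block thresholding (Hall *et al.* (1998)) and selection by distance to a better pilot estimate (Devroye (1989)).

**THEOREM 2.1.** *For each $a\in(0,1)$ there is a choice $(\hat c,\hat K)$, with $\hat c\in[a,1/a]$, that depends only on the data and satisfies, for every density $f\in L^2$,*

$$\|\hat f_{\hat c,\hat K}-f\|\le I_n(a)^{1/2}+O_p(w_n^{1/2}).$$

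PROOF. Let $F_0=[-1,1]$ and $F_j=\{2^{j-1}<|t|\le2^j\}$. Write $\|\cdot\|_j$ for the norm of $L^2(F_j)$, and put $\theta_j^2=2|F_j|/n$ and $e_j=\|\hat\phi-\phi\|_j$. Define $\tilde f$ by letting its transform equal $\hat\phi$ on the blocks with $2^j\le n$ and $\|\hat\phi\|_j>2\theta_j$, and zero elsewhere. On a block with $2^j\le n$ the error has norm at most $e_j+2\theta_j$. It has norm at most $\|\phi\|_j$ if $e_j\le\theta_j$ or $2^j>n$.

Let $T$ attain $w_n$, so that $T=o(n)$. Fix $L\ge1$, and let $j_0$ be the least integer with $2^{j_0}\ge LT$. For large $n$, the blocks $j\le j_0$ contribute an expected squared error of at most $CLT/n$. By Lemma 2.1(ii) and Chebyshev's inequality, $e_j\le\theta_j$ for all $j_0<j\le\log_2n$ with probability at least $1-C/L$. On that event the blocks $j>j_0$ contribute at most $w_n$. Hence $\|\tilde f-f\|^2=O_p(w_n)$.

The map $(c,K)\mapsto\hat f_{c,K}$ is continuous in $L^2$. From a fixed countable dense set of pairs, take the first that minimizes $\|\hat f_{c,K}-\tilde f\|$ to within $1/n$. Its estimate is within $I_n(a)^{1/2}+2\|\tilde f-f\|+1/n$ of $f$. □

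## 3. Densities that are not self-decomposable

We begin with a compactness observation. Suppose that $\|P_j*f_{c_j}-f\|\to0$ for probability measures $P_j$, and that $c_j\to c>0$. The laws $P_j*f_{c_j}$ converge weakly to $f$, so $(P_j)$ is tight, and any limit $\rho$ satisfies $\rho*f_c=f$. The case $c>1$ is impossible, since it gives $|\phi(t)|\le|\phi(c^mt)|\to0$ for every $t\ne0$. Thus $c=1$ or $c$ is a factor.

It follows that the factors are closed under limits in $(0,1)$. They are also closed under products. If they accumulate at 1 they therefore fill $(0,1)$. So a density that is not self-decomposable has no factor in some interval $[a,1)$.

**LEMMA 3.1.** *If $f\in L^2$ has no factor in $[a,1)$, there is $\kappa>0$ such that $\|P*f_c-f\|\ge\kappa|1-c|$ for all $c\in[a,1/a]$ and all probability measures $P$.*

PROOF. Otherwise there are $c_j\ne1$ and $P_j$ with $\|P_j*f_{c_j}-f\|=o(|1-c_j|)$. By the observation above, $c_j\to1$. The operator $T_jg=P_j*g_{c_j}$ has norm at most $c_j^{-1/2}$ on $L^2$. With $m_j=\lfloor|\log a|/|\log c_j|\rfloor$, telescoping gives

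$$\|T_j^{m_j}f-f\|\le a^{-1/2}m_j\|T_jf-f\|\to0.$$

But $T_j^{m_j}f$ is the convolution of a probability measure with $f$ rescaled by $c_j^{m_j}$. Along a subsequence $c_j^{m_j}$ tends to $a$ or to $1/a$, and both limits have been excluded. □

Put $D=(xf)'$ and

$$\Lambda(f)=\inf\|f''+bD+\lambda(P*f-f)\|^2,\tag{3.1}$$

where the infimum is over real $b$, $\lambda\ge0$ and probability measures $P$. The last term has no counterpart in (1.2). It comes from giving the kernel a small mass at a distance that does not shrink with the bandwidth.

**THEOREM 3.1.** *Suppose that $f$ satisfies* (A) *and has no factor in $[a,1)$. Then $\Lambda(f)>0$, and with $\Gamma=\frac54C_0^{4/5}\Lambda(f)^{1/5}$,*

$$n^{4/5}M_n(a)\to\Gamma,\qquad E|n^{4/5}I_n(a)-\Gamma|\to0.$$

*The rule of Theorem* 2.1 *satisfies $n^{4/5}\|\hat f_{\hat c,\hat K}-f\|^2\to\Gamma$ in probability.*

PROOF. We use two expansions in $L^2$. Both follow from Taylor's formula with integral remainder and the $L^2$ continuity of dilations and translations. First,

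$$f_c=f+(1-c)D+o(|1-c|).\tag{3.2}$$

Second, if a probability measure $G$ on $[-\varepsilon,\varepsilon]$ has mean $m$ and variance $v$, then as $\varepsilon\to0$,

$$G*f=\delta_m*f+\tfrac12vf''+o(v).\tag{3.3}$$

We also use the inequality of Epanechnikov (1969): a density with variance at most $s^2$ has squared norm at least $C_0/s$, with equality for the Epanechnikov density of variance $s^2$.

*Upper bound.* Fix $S=f''+bD+\lambda(P*f-f)$. Let $c=1-bh^2/2$, and let $K$ be the convolution of the Epanechnikov density of variance $h^2$ with $(1-\lambda h^2/2)\delta_0+(\lambda h^2/2)P$. Then $\|K\|^2\le C_0/h$, and (3.2) and (3.3) give

$$K*f_c-f=\tfrac12h^2S+o(h^2).\tag{3.4}$$

Minimizing $C_0/(nh)+h^4\|S\|^2/4$ over $h$ and then over $S$ shows that $\limsup n^{4/5}M_n(a)\le\Gamma$.

*Positivity.* Lemma 3.1 and (3.4) give $\|S\|\ge\kappa|b|$. The transform of $S-bD$ is $-\{t^2+\lambda(1-\phi_P)\}\phi$, whose modulus is at least $t^2|\phi|$. Hence

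$$\|f''\|\le\|S-bD\|\le(1+\|D\|/\kappa)\|S\|,$$

and $\Lambda(f)>0$.

*Lower bound.* Put $\tau=n^{-1/5}$. For each positive integer $L$, divide $[-L/\tau,L/\tau]$ into $\lceil\tau^{-1/2}\rceil$ equal intervals $F$. Let $\Delta_{n,L}$ be the average over these intervals of $\big||F|^{-1}\int_FW_n-1\big|$. By Lemma 2.1, every subsequence has a further subsequence along which, almost surely, $\Delta_{n,L}\to0$ for all $L$ and the remainder in Lemma 2.1(i) is $o(\tau^2)$.

Fix such an outcome. Let $(c_n,K_n)$ be any choices for which $\tau^{-4}(B+V)$ has a finite limit along a subsequence. We show that this limit is at least $\Gamma$.

Lemma 3.1 gives $1-c_n=O(\tau^2)$, and then (3.2) gives $\|K_n*f-f\|=O(\tau^2)$. Choose $t_0>0$ with $|\phi|\ge1/2$ on $[0,t_0]$. Then

$$\int\min(1,x^2)K_n(x)\,dx\le C\int_0^{t_0}\{1-\operatorname{Re}\phi_{K_n}(t)\}\,dt=O(\tau^2).\tag{3.5}$$

Write $K_n=(1-q_n)G_n+q_nH_n$, where $G_n$ is $K_n$ conditioned on $|x|\le\tau^{1/2}$. Let $m_n$ and $v_n>0$ be the mean and variance of $G_n$. By (3.5), $q_n=O(\tau)$, $v_n=O(\tau^2)$ and $K_n*D\to D$. With $P_n=(1-q_n)\delta_{m_n}+q_nH_n$, the two expansions yield

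$$K_n*f_{c_n}-f=\tfrac12v_nf''+(1-c_n)D+(P_n*f-f)+o(\tau^2).$$

Pass to a subsequence along which $v_n/\tau^2\to s^2$, with $s\ge0$. By (3.1),

$$\liminf\tau^{-4}B\ge s^4\Lambda(f)/4.\tag{3.6}$$

If $Z_n$ has law $G_n$, the variables $(Z_n-m_n)/\tau$ are tight. We may assume that they converge to a law $G$, whose variance is at most $s^2$. Then $|\phi_{K_n}\{u/(c_n\tau)\}|\to|\phi_G(u)|$ for every $u$.

By (3.5), $\int\min(1,|x|)K_n=O(\tau)$. The oscillation of $|\phi_{K_n}(t/c_n)|^2$ on each interval $F$ is therefore $O(\tau^{1/2})$. Since $\Delta_{n,L}\to0$,

$$\tau^{-4}V\ge\frac{\tau}{2\pi c_n}\int_{-L/\tau}^{L/\tau}|\phi_{K_n}(t/c_n)|^2W_n(t)\,dt\longrightarrow\frac1{2\pi}\int_{-L}^L|\phi_G|^2.$$

Letting $L\to\infty$ shows that $G$ has a square integrable density, that $s>0$, and that $\liminf\tau^{-4}V\ge C_0/s$. Together with (3.6),

$$\lim\tau^{-4}(B+V)\ge C_0/s+s^4\Lambda(f)/4\ge\Gamma.$$

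Thus $\{\Gamma-n^{4/5}I_n(a)\}_+\to0$ in probability, and also in mean because it is bounded. Combined with $EI_n(a)\le M_n(a)$ and the upper bound, this proves both limits. The last assertion follows from Theorem 2.1. □

We can now decide when (1.2) is the best possible constant. Let $b_1$ be the minimizer in (1.2), and put

$$S_1=f''+b_1\{(x-\mu)f\}',\qquad g(y)=\int S_1(x)f(x-y)\,dx.$$

**COROLLARY 3.1.** *If $f$ satisfies* (A) *and has mean $\mu$, then $\Lambda(f)\le A_2$, with equality if and only if $g(y)\ge g(0)$ for all $y$.*

PROOF. The functions $bD+\lambda(P*f-f)$ form a convex cone whose closure contains $\pm f'$. Hence $\Lambda(f)\le\|S_1\|^2=A_2$. If $g(y)<g(0)$, adding a small positive multiple of $\delta_y*f-f$ to $S_1$ reduces its norm.

Suppose instead that $g\ge g(0)$. Then $\langle S_1,f'\rangle=-g'(0)=0$. The definition of $b_1$ now gives $\langle S_1,D\rangle=0$ and $\langle S_1,f''\rangle=A_2$. Every function $S$ in (3.1) therefore satisfies

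$$\langle S_1,S\rangle=A_2+\lambda\int\{g-g(0)\}\,dP\ge A_2,$$

so that $\|S\|^2\ge A_2$. □

Consider Wang's numerical example, the equal mixture of $N(-1,1)$ and $N(1,1)$. His formula for $b_1$ gives $b_1=3(e-1)/(5e+1)\approx.3533$. (The value .5589 printed there does not agree with that formula.) The density of $X_1-X_2$ is

$$q(y)=(4\sqrt\pi)^{-1}e^{-y^2/4}(1+e^{-1}\cosh y),$$

and taking Fourier transforms shows that $g=q''+\frac12b_1(yq)'$. Put $\beta=1-b_1$ and $\xi=\beta(1+e^{-1})/2-e^{-1}\approx.0744$. Then $4\sqrt\pi e^{y^2/4}\{g(y)-g(0)\}=\sum_{j\ge1}p_jy^{2j}$, where

$$p_j=\frac{1-j+\beta(j^2-3j/2-1/2)}{e\,(2j)!}+\frac{\xi}{4^jj!}+\frac\beta4\,1\{j=1\}.$$

We have $p_1>.061$, $p_2>-.0081$, $p_3>.00049$, and $p_j>0$ for $j\ge4$. Since $.0081^2<4(.061)(.00049)$, the sum is nonnegative, and $\Lambda(f)=A_2$.

Here $\phi(t)=e^{-t^2/2}\cos t$. A factor $c$ must satisfy $\phi\{\pi/(2c)\}=0$, so there is none in $(1/3,1)$. For every $a>1/3$, then, no choice of kernel and of $c\in[a,1/a]$ improves on Wang's constant, even one that uses both $f$ and the data.

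The threshold $1/3$ is exact. If $\psi$ is the $N(0,8/9)$ density, then $\phi(t)/\phi(t/3)$ is the transform of the positive function $\psi(x)\{2e^{-1/4}\cosh(3x/4)-1\}$. This kernel has no bias at $c=1/3$, so $M_n(1/3)=O(1/n)$.

## 4. Self-decomposable densities

A law is self-decomposable if and only if it is infinitely divisible with a Lévy measure $k(x)\,dx/|x|$, where $k$ increases on $(-\infty,0)$ and decreases on $(0,\infty)$; see Sato (1999), Corollary 15.11. Define a measure $\nu$ on $\mathbb R\setminus\{0\}$ by $k(x)=\nu((x,\infty))$ and $k(-x)=\nu((-\infty,-x))$ for $x>0$. It satisfies $\int\min(1,x^2)\,d\nu<\infty$. Let $\alpha$ be its total mass.

We say that $f$ is of *finite type* if it is self-decomposable, has no normal component, and $\alpha<\infty$. A translation does not affect $I_n$ or $M_n$, so for such $f$ we may assume that

$$\phi(t)=\exp\int(e^{itx}-1)\frac{k(x)}{|x|}\,dx.$$

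For every $c>0$, the ratio $\phi(t)/\phi(ct)$ is then the transform of

$$\rho_c=c^\alpha\sum_{j\ge0}\frac{N_c^{*j}}{j!},\qquad N_c(dx)=\frac{k(x)-k(x/c)}{|x|}\,dx,\tag{4.1}$$

since $N_c$ has total mass $\alpha\log(1/c)$. This is a probability measure for $c\le1$ and a signed measure for $c>1$. It has an atom $c^\alpha$ at zero and is otherwise absolutely continuous. For gamma laws this atom is familiar from Gaver and Lewis (1980).

A kernel must spread the atom over some width $h$, which adds a second moment of order $h^2$. To compensate, we remove an equal second moment from the nearby continuous part of $\rho_c$. The remaining bias depends on how far from zero we must go to find it. Accordingly, for $0<h\le1$ define

$$U_a(\eta)=\int_{|x|\le\eta}x^2\rho_a(dx),\qquad\eta_a(h)=\max\{\eta\le1:U_a(\eta)\le h^2\},$$

$$J(\eta)=\int_{|t|>1/\eta}t^4|\phi(t)|^2dt,\qquad Q_a(h)=h^4J\{\eta_a(h)\},$$

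$$R_n(a)=\inf_{0<h\le1}\Big\{\frac1{nh}+Q_a(h)\Big\}.$$

**THEOREM 4.1.** *Let $f$ be of finite type with $\alpha>5/2$, and let $0<a'<a<1$. Then*

$$R_n(a)=O_p\{I_n(a)\},\qquad M_n(a')=O\{R_n(a)\},\qquad w_n=o\{R_n(a)\}.$$

PROOF. We omit $a$ from the notation $U_a,\eta_a,Q_a$ and $R_n(a)$.

*Preliminary estimates.* Put $\bar k(x)=k(x)+k(-x)$. Let $\Phi(t)=\exp\{-\int_{1/t}^1\bar k(x)\,dx/x\}$ for $t\ge1$, and $\Phi(t)=1$ for $0\le t\le1$. Then

$$|\phi(t)|\asymp\Phi(|t|);\tag{4.2}$$

compare Sato and Yamazato (1978). Indeed, $-\log|\phi(t)|=\int_0^\infty(1-\cos tx)\bar k(x)\,dx/x$. For $t\ge1$ the integrals over $(0,1/t)$ and $(1,\infty)$ are bounded, and $|\int_{1/t}^1\cos(tx)\bar k(x)\,dx/x|\le2\alpha$ by the second mean value theorem. For $|t|\le1$, $\phi$ is continuous and has no zeros.

Fix $\alpha'\in(5/2,\alpha)$. Since $\bar k(x)\uparrow\alpha$ as $x\downarrow0$,

$$(s/t)^\alpha\le\frac{\Phi(t)}{\Phi(s)}\le1\quad(0<s\le t),\qquad\frac{\Phi(t)}{\Phi(s)}\le C(s/t)^{\alpha'}\quad(1\le s\le t).\tag{4.3}$$

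Thus $f''\in L^2$, and for $0<\eta'\le\eta\le1$,

$$J(\eta)\asymp\eta^{-5}\Phi(1/\eta)^2,\qquad J(\eta')/J(\eta)\le C(\eta'/\eta)^{2\alpha'-5}.\tag{4.4}$$

The function $U$ is continuous, with $U(\eta)\le\eta^2$ and $U(\eta)=o(\eta^2)$ at zero. Hence $\eta(h)\ge h$, and $\eta(h)/h\to\infty$ as $h\to0$.

Let $h_*$ attain $R_n$ to within a factor 2. Since $R_n=O(n^{-4/5})$ and $Q$ is positive and nondecreasing, $h_*\to0$. Hence $nR_n\to\infty$. For fixed $\varepsilon>0$, taking $T=\varepsilon/h_*$ and using (4.4) gives

$$w_n\le\frac{\varepsilon}{nh_*}+\varepsilon^{-4}h_*^4J(h_*/\varepsilon)\le2\varepsilon R_n+o(R_n).$$

This proves $w_n=o(R_n)$.

Below, $\rho^{[u]}$ denotes the image of a measure $\rho$ under $x\mapsto ux$.

*Lower bound.* For $a\le c\le1$ we have $N_c\le N_a$, so $\rho_c\le C\rho_a$. For $1<c\le1/a$ we have $-N_c=N_{1/c}^{[c]}$, so $|\rho_c|\le C\rho_a^{[c]}$. Thus, uniformly in $c\in[a,1/a]$ and $y>0$,

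$$|\rho_c|(0<|x|\le y)\le C\rho_a(0<|x|\le y),\qquad\int_{|x|\le y}x^2d|\rho_c|\le CU(y).\tag{4.5}$$

Set $h=2/(nR_n)$, which tends to zero. The definition of $R_n$ gives $Q(h)\ge R_n/2$. Put $\eta=\eta(h)$ and $H=Lh$, where $L\ge1$ is a constant. Fix a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le1$ and $\chi(0)=1$, and let

$$\zeta(x)=(1-x^2/H^2)\chi(x/\eta).$$

By (4.5),

$$\int\zeta\,d\rho_c\ge a^\alpha-C\rho_a(0<|x|\le H)-CU(\eta)/H^2.$$

Since $U(\eta)\le h^2$, we can fix $L$ so that the right side is at least $\frac34a^\alpha$ for all large $n$.

Because $\eta\ge h$, we have $|\phi_\zeta(t)|\le C\eta^3h^{-2}(1+\eta|t|)^{-\alpha-1}$. By (4.2) and (4.3), $|\phi(ct)|\ge C^{-1}(1+\eta|t|)^{-\alpha}\Phi(1/\eta)$. The bias equals $(K-\rho_c)*f_c$. Parseval's identity, the Cauchy–Schwarz inequality and (4.4) therefore give

$$\Big|\int\zeta\,d(K-\rho_c)\Big|^2\le CB\int\frac{|\phi_\zeta(t)|^2}{|\phi(ct)|^2}\,dt\le\frac{CB\eta^5}{h^4\Phi(1/\eta)^2}\le\frac{CB}{R_n}.$$

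Now $\zeta\le1_{[-H,H]}$. So there is $\kappa>0$ such that, for large $n$, every pair $(c,K)$ satisfies

$$B\ge\kappa R_n\quad\text{or}\quad\int_{-H}^HK\ge a^\alpha/2.\tag{4.6}$$

In the second case put $T=1/H$. Fejér's identity gives

$$\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)\phi_K(t)\,dt=\int\Big\{\frac{\sin(Tx/2)}{Tx/2}\Big\}^2K(x)\,dx\ge\frac{a^\alpha}4.$$

Hence $\int_{|t|\le T/a}|\phi_K(t/c)|\,dt\ge pT$, where $p=a^{\alpha+1}/4$.

As $|t|\to\infty$, $\operatorname{var}(\cos tX_1)\to1/2$. The Berry–Esseen theorem then gives $\Pr\{W_n(t)<\varepsilon^2\}\le C(\varepsilon+n^{-1/2})$ for all $t$ outside a fixed bounded interval. By Markov's inequality, the set $\{|t|\le T/a:W_n(t)<\varepsilon^2\}$ has measure at most $pT/2$ with probability at least $1-C\varepsilon-o(1)$.

This event does not depend on $(c,K)$. On it, since $|\phi_K|\le1$,

$$\int_{|t|\le T/a}|\phi_K(t/c)|W_n(t)^{1/2}dt\ge\varepsilon pT/2.$$

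The Cauchy–Schwarz inequality gives $V\ge\varepsilon^2T/(Cn)$, and $T/n=R_n/(2L)$. In view of (4.6), $R_n=O_p\{\inf(B+V)\}$. Lemma 2.1(i) and $w_n=o(R_n)$ complete the lower bound.

*Upper bound.* For each $h\le1$ we construct $c\in[a',1]$ and $K$ with $\|K\|^2\le C/h$ and $B\le CQ(h)$. Let $\eta=\eta(h)$. If $\eta=1$, take $c=1$ and $K$ uniform on $[-h,h]$.

Otherwise $U(\eta)=h^2$. Take $c=a'$, $u_0=c/a$ and $\ell=\varepsilon h$, where $\varepsilon\le u_0/2$ is a constant chosen below. We need two properties of $\rho_c$.

First, for $u_0\le u\le1$ the monotonicity of $k$ gives $N_a^{[u]}\le N_c$. Hence

$$\rho_a^{[u]}\le(a/c)^\alpha\rho_c.\tag{4.7}$$

Second, $|x|N_c^{*j}\le j(|x|N_c)*N_c^{*(j-1)}$, so $|x|\rho_c\le(|x|N_c)*\rho_c$. The density of $|x|N_c$ is at most $\alpha$. Thus away from zero the density of $\rho_c$ is at most $\alpha/|x|$.

Write $\rho_c=\rho^0+\rho^1$, where $\rho^0$ is the restriction to $[-\ell,\ell]$. Let $G$ be uniform on $[-\ell,\ell]$, and put $d_j=\int x^jd(\rho^0*G-\rho^0)$. Then $d_0=d_1=0$ and $|d_j|\le2(2\ell)^j$.

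Fix an integer $m\ge\alpha$, and polynomials $\pi_j$ with $\int_{u_0}^1u^i\pi_j(u)\,du=1\{i=j\}$ for $0\le i,j<m$. Let $F=\{\ell/u_0<|x|\le\eta\}$ and $v=\int_Fx^2d\rho_a$, so that $3h^2/4\le v\le h^2$. Define a signed measure $\sigma$ by

$$\int\psi\,d\sigma=\frac1v\sum_{j=2}^{m-1}d_j\int_{u_0}^1\int_F\psi(ux)\,x^{2-j}\pi_j(u)\,\rho_a(dx)\,du.$$

Then $\int x^id\sigma=d_i$ for $0\le i<m$. On $F$ we have $|d_jx^{2-j}|/v\le C\varepsilon^2$, with $C$ independent of $\varepsilon$. By (4.7),

$$|\sigma|\le C\varepsilon^2\int_{u_0}^1(\rho_a|_F)^{[u]}du\le C\varepsilon^2\rho^1.\tag{4.8}$$

Choose $\varepsilon$ so small that $|\sigma|\le\rho^1$. Then

$$K=\rho^0*G+\rho^1-\sigma$$

is a probability density bounded by $(1/2+2\alpha)/\ell$. In particular $\|K\|^2\le C/h$.

The measure $\omega=K-\rho_c$ is supported in $[-\eta,\eta]$, and its moments of order less than $m$ vanish. The first inequality in (4.8) gives $\int x^2d|\omega|\le Ch^2$. Therefore

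$$|\phi_\omega(t)|\le Ch^2t^2\min(1,|\eta t|^{m-2}).$$

In $B=(2\pi)^{-1}\int|\phi_\omega(t)\phi(ct)|^2dt$, the range $|t|>1/\eta$ contributes at most $Ch^4J(\eta)$. On $|t|\le1/\eta$ we have $|\phi(ct)|\le C|\eta t|^{-\alpha}\Phi(1/\eta)$. Since $m\ge\alpha$, this range contributes at most $Ch^4\eta^{-5}\Phi(1/\eta)^2$. By (4.4), $B\le CQ(h)$, and (2.1) finishes the proof. □

The upper bound uses a slightly wider range of $c$ than the lower bound. The two match whenever the order of $R_n(a)$ does not depend on $a$. The next lemma helps to verify this.

**LEMMA 4.1.** *If $f$ is of finite type, then $U_a(\eta)\ge\frac12a^\alpha(1-a^2)\int_{|y|\le\eta}y^2\nu(dy)$. If $\nu$ charges both half-lines, then also $U_a(\eta)\ge\eta^3/C$ for $\eta\le1$.*

PROOF. At $x>0$ the density of $N_a$ is $\nu((x,x/a])/x$, and similarly at $x<0$. The first claim follows from $\rho_a\ge a^\alpha N_a$ and Fubini's theorem.

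If $y$ is in the support of $\nu$ and $y\neq0$, this density is bounded below on every compact interval strictly between $ay$ and $y$. In the two-sided case it is thus bounded below on open intervals $F_+\subset(0,\infty)$ and $F_-\subset(-\infty,0)$. Choose points of $F_+$ and $F_-$ with rational ratio. There are then positive integers $i,j$ such that zero is interior to $iF_++jF_-$. The density of $N_a^{*(i+j)}$, and hence that of $\rho_a$, is bounded below near zero. □

**COROLLARY 4.1.** *Let $f$ be of finite type with $\alpha>5/2$. Suppose that, as $x\downarrow0$, either*

(a) *$\nu$ is carried by one half-line and $\nu([-x,x])\asymp x^\gamma$ for some $\gamma>0$; or*

(b) *$\nu$ charges both half-lines and $\nu([-x,x])=O(x)$, in which case put $\gamma=1$.*

*Then for every $a\in(0,1)$,*

$$M_n(a)\asymp n^{-\theta},\qquad I_n(a)\asymp_pn^{-\theta},\qquad\theta=\frac{4\alpha+4\gamma-2}{4\alpha+5\gamma}.$$

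*For the rule of Theorem* 2.1*, $\|\hat f_{\hat c,\hat K}-f\|^2/I_n(a)\to1$ in probability.*

PROOF. Since $\alpha-\bar k(x)=O(x^\gamma)$, we have $\Phi(t)\asymp t^{-\alpha}$ for $t\ge1$, and $J(\eta)\asymp\eta^{2\alpha-5}$. Lemma 4.1 gives $U_a(\eta)\ge\eta^{2+\gamma}/C$.

In case (a) the jumps of the compound Poisson law $\rho_a$ have one sign, so

$$\rho_a(0<|x|\le\eta)\le N_a([-\eta,\eta])\le\log(1/a)\,\nu([-\eta/a,\eta/a]).$$

In case (b), $N_a$ has a bounded density, and so does the continuous part of $\rho_a$. In both cases $U_a(\eta)\asymp\eta^{2+\gamma}$. Thus $Q_a(h)\asymp h^{4+(4\alpha-10)/(2+\gamma)}$ and $R_n(a)\asymp n^{-\theta}$ for every $a$. Apply Theorems 4.1 and 2.1, together with $EI_n(a)\le M_n(a)$. □

The gamma density of shape $\alpha$ has $\nu(dx)=\alpha e^{-x}dx$ on $(0,\infty)$. For $\alpha>5/2$ its best rate is therefore

$$n^{-(4\alpha+2)/(4\alpha+5)}.$$

For example, the rate for $\chi^2_6$ is $n^{-14/17}$, and every exponent in $(4/5,1)$ occurs for some shape. This rate lies strictly between $n^{-4/5}$ and the rate $n^{-1+1/(2\alpha)}$ of the best signed kernel without rescaling (Watson and Leadbetter (1963)).

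Wang's other density example is the $t_4$ distribution, which is self-decomposable (Halgreen (1979), Heyde and Leonenko (2005)). Here $\phi(t)\asymp|t|^{3/2}e^{-2|t|}$ at infinity, so $\phi(t)/\phi(at)$ is square integrable and is the transform of a kernel. Hence $M_n(a)=O(1/n)$ for every $a<1$. The rule of Theorem 2.1 has integrated squared error $O_p(n^{-1}\log n)$ without knowledge of $f$.

The same example shows that (1.2) can be far from the constant of Theorem 3.1. By the decay of $\phi$, there is no normal component and $\nu$ is infinite. By symmetry, $D$ has transform

$$-t\phi'(t)=\phi(t)\int(1-\cos tx)\,\nu(dx).$$

In (3.1) take $b=2/\int_{|x|\le\varepsilon}x^2d\nu$, and let $\lambda P$ be the restriction of $b\nu$ to $|x|>\varepsilon$. The resulting function has transform

$$\phi(t)\Big\{-t^2+b\int_{|x|\le\varepsilon}(1-\cos tx)\,\nu(dx)\Big\}.$$

This tends to zero in $L^2$ as $\varepsilon\to0$, by dominated convergence. So $\Lambda(f)=0$, whereas $A_2>0$ by Wang's Corollary 4.1.

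Now multiply $f$ by an even smooth cutoff $\chi(x/L)$, where $0\le\chi\le1$, $\chi=1$ near zero and $\chi$ has compact support, and renormalize. The new density has compact support, so it is not self-decomposable. As $L\to\infty$ all four functions in (A) converge in $L^2$, and hence $\Lambda/A_2\to0$. The constant in (1.2) can thus exceed the optimal one by an arbitrarily large factor, even for smooth symmetric densities of compact support.

## 5. When rescaling improves the rate

Say that $f$ has a *power edge* if, after a translation and possibly a reflection, it vanishes on $(-\infty,0)$ and equals $Cx^{\beta-1}$ on some interval $(0,\varepsilon)$, with $C,\beta>0$.

**THEOREM 5.1.** *Under* (A)*, the following are equivalent.*

(i) *There are $c_n\to1$ in probability and kernels $K_n$, possibly depending on the data and on $f$, with $\|\hat f_{c_n,K_n}-f\|^2=o_p(n^{-4/5})$.*

(ii) *There are nonrandom $c_n\to1$ and kernels $K_n$ with $\mathrm{MISE}=o(n^{-4/5})$.*

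(iii) *The density $f$ is self-decomposable and has no power edge.*

*When these hold, the rule of Theorem* 2.1 *has integrated squared error $o_p(n^{-4/5})$ for every fixed $a\in(0,1)$.*

PROOF. We first show that a self-decomposable $f$ has a power edge if and only if

$$f\text{ is of finite type and }\nu\text{ is carried by }[\varepsilon,\infty)\text{ or }(-\infty,-\varepsilon]\text{ for some }\varepsilon>0.\tag{5.1}$$

Under either condition we may assume that $f$ is carried by $[0,\infty)$ and that zero is the left endpoint of its support. Its Laplace transform is then $\exp\{-\int_0^\infty(1-e^{-sx})k(x)\,dx/x\}$; see Sato (1999), Section 24. Differentiating gives the classical equation

$$xf(x)=\int_0^xk(y)f(x-y)\,dy.$$

If $k=\alpha$ on $(0,\varepsilon)$, then $xf(x)=\alpha\int_0^xf$ there, so $f(x)=Cx^{\alpha-1}$. Conversely, if $f(x)=Cx^{\beta-1}$ on $(0,\varepsilon)$, then $\int_0^x\{k(y)-\beta\}(x-y)^{\beta-1}dy=0$ for $x<\varepsilon$. Fractional integration is injective, so $k=\beta$ on $(0,\varepsilon)$. This proves the equivalence.

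(ii) implies (i) by Markov's inequality.

Suppose that (i) holds. Then $I_n(a)=o_p(n^{-4/5})$ for every $a$, so $f$ is self-decomposable by Theorem 3.1. Note that a density of finite type satisfying (A) has $\alpha>5/2$, because (4.2) holds for every finite $\alpha$ and gives $|\phi(t)|\ge|t|^{-\alpha}/C$ for $|t|\ge1$. If (5.1) held, $U_a$ would vanish near zero. We would then have $Q_a(h)\asymp h^4$ and $R_n(a)\asymp n^{-4/5}$, contradicting Theorem 4.1. Hence (iii) holds.

Suppose that (iii) holds. It is enough to prove that $M_n(a)=o(n^{-4/5})$ for every $a$. A diagonal argument then gives (ii), and Theorem 2.1 gives the last assertion. There are three cases.

If $f$ has a normal component, so does the law with transform $\phi(t)/\phi(at)$. That law is a kernel, and $M_n(a)=O(1/n)$.

If $f$ is of finite type, then (5.1) fails, so $\nu$ charges both half-lines or every neighborhood of zero. By Lemma 4.1, $U_a(\eta)>0$ for all $a$ and all $\eta>0$. Hence $\eta_a(h)\to0$, $Q_a(h)=o(h^4)$ and $R_n(a)=o(n^{-4/5})$ for every $a$. Theorem 4.1 gives the claim.

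Finally, suppose that $\nu$ is infinite. For large $L$, the finite measure $\min(1,Lx^2)\nu(dx)$ has mass greater than $5/2$ and charges every neighborhood of zero. Let $f^{(1)}$ be the corresponding density of finite type. The preceding paragraph applies to it, and $f=f^{(1)}*P$ for a self-decomposable law $P$. The construction in Theorem 4.1 supplies pairs $(c,K)$ for $f^{(1)}$ with $a\le c\le1$ and $B+\|K\|^2/n=o(n^{-4/5})$. Write $P=\rho*P^{[c]}$ with $\rho$ a probability measure. Then

$$(K*\rho)*f_c-f=(K*f^{(1)}_c-f^{(1)})*P.$$

Convolution with a probability measure does not increase $L^2$ norms. So the kernel $K*\rho$ gives $\mathrm{MISE}=o(n^{-4/5})$ for $f$. □

The exception in (iii) does occur. The generalized Dickman density, with $k=\alpha1_{(0,1)}$ and $\alpha>5/2$, is self-decomposable and has a power edge. It satisfies (A) by (4.2) and the identity $(xf)'(x)=\alpha\{f(x)-f(x-1)\}$. Its best rate is $n^{-4/5}$. The gamma density with the same $\alpha$ has the same order of Fourier decay, yet its best rate is polynomially faster.

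## 6. Conclusions

With a fixed kernel shape, Wang's rescaling removes the leading bias only at the normal density. With the kernel free, under (A) and with $c\to1$, the rate $n^{-4/5}$ can be improved exactly for the self-decomposable densities without a power edge. Outside class $L$ the best constant is given by (3.1), and no use of the data can improve it.

These bounds describe the resampling family (1.1) at a fixed density. They are not minimax bounds over all estimators. Indeed, in the settings of Theorems 3.1 and 4.1, the pilot of Theorem 2.1 is asymptotically more accurate than every member of the family with $c\in[a,1/a]$. We have not determined the exact rate for every self-decomposable density, and we have not treated the estimation of functionals or the multivariate case.
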